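\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\trans{^{\rm T}}
\def\eps{\varepsilon}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\X{{\bf X}}
\def\Y{{\bf Y}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\cK{{\cal K}}
\def\cU{{\cal U}}
\def\cF{{\cal F}}
\def\cG{{\cal G}}
\def\sumi{\sum_{i=1}^n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\title{Efficient Parameter Estimation Under Two-Party Differential Privacy: A Reduction to Record-Wise Post-randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Post-randomization (PRAM) protects a sensitive variable by perturbing each record independently. Tian and Zhao found the efficient estimator for such data. We ask how much better any other private procedure can do when an agency holds the sensitive variable and an analyst holds the linked covariates. We allow every interactive protocol between them that satisfies pure, information-theoretic differential privacy at fixed levels, with arbitrary dependence among records. A finite-sample inequality bounds the Fisher information of every such protocol by a quantity defined on a single record. It yields the exact local asymptotic minimax risk, under quadratic loss, for parameters defined by smooth estimating equations. This risk is approached by randomizing the records independently and then publishing one noisy vector total. The result covers categorical sensitive variables with positive conditional probabilities and arbitrary covariates. It covers continuous and mixed variables under a density condition and a separability condition. For a binary variable and a one-way release, a single explicit mechanism is efficient for all these parameters at once. We also determine the optimal worst-case mean squared error for the inner product of two sign vectors held at privacy levels $\eps_X$ and $\eps_Y$: it is asymptotic to $n/\{\cosh^2(\eps_X/2)\cosh^2(\eps_Y/2)-1\}$.
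\end{abstract}

\newpage

\section{Introduction}

\subsection{Background}

A statistical agency often holds a sensitive variable $Y$, such as a diagnosis, that a researcher wishes to relate to covariates $X$ measured on the same people. Under the post-randomization method (PRAM) of \citet{gouweleeuw1998}, which descends from randomized response \citep{warner1965}, the agency passes each $Y_i$ through a known transition matrix. The noise is independent across records and makes no use of the covariates.

\citet{tian2024} studied parameters defined by $E\{U(X,Y;\beta)\}=0$ under this scheme. They showed that correcting $U$ by the inverse transition matrix gives a semiparametrically efficient estimator that needs no model. They interpreted its excess variance over the oracle estimator as the price of privacy.

That excess is the price of one particular mechanism. The agency sees the whole column $(Y_1,\dots,Y_n)$. At the same level of differential privacy \citep{dwork2006}, it could correlate the noise across records, or publish noisy sketches or parities. It could also converse with an analyst who is protecting her own data. To know what privacy costs, one has to optimize over all of these protocols as well as over estimators. This paper carries out that optimization.

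\subsection{Existing Work and Motivations}

Two bodies of work come close to the question.
\begin{enumerate}
\item \textbf{Efficiency under local mechanisms.} \citet{tian2024} and \citet{kormos2026} obtain semiparametric bounds for a given record-wise mechanism. \citet{steinberger2024} optimizes over locally private mechanisms in parametric models, and \citet{duchi2024} give local minimax bounds up to constants. In these results, no single message is computed from several raw records.
\item \textbf{Orders of magnitude for general protocols.} \citet{mcgregor2010} proved that two differentially private parties cannot compute an inner product or a Hamming distance with error below $\sqrt n$, up to a logarithmic factor that \citet{haitner2022} removed. \citet{wang2015} found the order of the minimax error of a release that serves all statistical queries, and \citet{chakraborty2025} studied minimax rates for a correlation between two private servers. \citet{kairouz2015} proved that randomized response is exactly optimal when each party holds a single bit.
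\end{enumerate}
To our knowledge, no sharp constant was known when each party holds $n$ records, even for the inner product, and there was no efficiency bound for general parameters. The separation of the two columns matters: a curator who holds both and knows the parameter can typically reach the oracle variance \citep{smith2011}.

\subsection{Related Work}

Several of our ingredients have precedents. \citet{hout2006} considered publishing the realized misclassification proportions along with PRAM data. Estimators that combine auxiliary variables with each party's own contingency table appear in multiterminal estimation under rate constraints \citep{han1995}, where \citet{hadar2019} proved converse results for correlations. We embed one record in an $n$-record protocol by the standard device of information complexity \citep{barak2013}; the same auxiliary variable occurs in \citet{kaspi1985}.

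The new step is a statistic that is a martingale in two opposite orderings of the records. It turns the embedding into a sharp bound on Fisher information, at an arbitrary joint distribution of $X$ and $Y$.

\subsection{Overview}

Our results concern two parties and pure differential privacy at fixed levels.
\begin{enumerate}
\item \textbf{An information inequality.} For every $n$, every distribution and every protocol, the analyst's Fisher information is at most $n$ times a one-record quantity (Theorem~\ref{th:info}).
\item \textbf{The efficiency bound.} Under Conditions (C1) and (C2) below, we find the exact local asymptotic minimax quadratic risk over all protocols and estimators. Independent record-wise randomization followed by one noisy total comes arbitrarily close to it (Theorem~\ref{th:eff}).
\item \textbf{Worst-case data.} On finite alphabets, we find the leading constant of the optimal mean squared error for every sum $\sum_i u(x_i,y_i)$ (Theorem~\ref{th:sum}).
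\item \textbf{Closed forms.} The bounds are explicit for a one-way release of a binary variable, for $2\times2$ tables, and for the inner product (Propositions~\ref{pr:binary} and~\ref{pr:table}).
\end{enumerate}
Section~\ref{sec:setting} sets up the problem. Section~\ref{sec:main} presents the estimator and the theorems. Section~\ref{sec:num} evaluates the bound in an example, and Section~\ref{sec:end} discusses what remains open. All proofs are in the appendix.

\section{Understanding the Limits of Independent Perturbation}
\label{sec:setting}

\subsection{Problem Setting}

The records $(X_i,Y_i)$, $i=1,\dots,n$, are independent with law $P$ on a product of standard Borel spaces. The analyst holds $\X=(X_1,\dots,X_n)$ and the agency holds $\Y=(Y_1,\dots,Y_n)$.

In a \emph{protocol}, the parties exchange messages for any finite number of rounds. Each message is drawn given the sender's column and the earlier messages. The transcript $\tau$ consists of the messages and any public randomness. Fix $\eps_X\in[0,\infty)$ and $\eps_Y\in(0,\infty)$. The protocol is \emph{private} if, for every event $E$,
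\begin{equation}\label{eq:dp}
\begin{split}
\Pr(\tau\in E\mid\x,\y)&\le e^{\eps_X}\Pr(\tau\in E\mid\x',\y),\\
\Pr(\tau\in E\mid\x,\y)&\le e^{\eps_Y}\Pr(\tau\in E\mid\x,\y'),
\end{split}
\end{equation}
whenever $\x,\x'$ differ in one entry and $\y,\y'$ differ in one entry. By (\ref{eq:dp}), all transcript laws are equivalent to the law $\mu$ at one fixed input. Grouping the message densities by sender gives the usual rectangle property
\begin{equation}\label{eq:rect}
\Pr(d\tau\mid\x,\y)=a(\tau,\x)\,b(\tau,\y)\,\mu(d\tau).
\end{equation}

An estimator is any possibly randomized function of $(\X,\tau)$, so the analyst may use her covariates without noise. When $\eps_X=0$, the law of $\tau$ does not depend on $\X$, and we speak of a \emph{one-way release}. This is the setting of \citet{tian2024} with the independence of the noise across records removed.

The parameter $\beta_0=\beta(P)\in\mathbb R^d$ solves $E\{U(X,Y;\beta)\}=0$. A \emph{step function} is a function that is constant on the cells of a product of two finite measurable partitions. Write $P_\otimes=P_X\otimes P_Y$ for the product of the marginals. We use two conditions.
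\begin{itemize}
\item[(C1)] $P$ has a strictly positive density $r$ with respect to $P_\otimes$, and $r$ is a uniform limit of step functions.
\item[(C2)] $U(x,y;\beta)=\sum_{k}F_k(x;\beta)G_k(y)$ is a finite sum with bounded real $G_k$. The $\mathbb R^d$-valued $F_k$ are continuously differentiable on a compact parameter set, with $E\sup_\beta(|F_k|^2+|\partial F_k/\partial\beta|)<\infty$. The root $\beta_0$ is unique and interior, and $\Omega=E\{\partial U(X,Y;\beta_0)/\partial\beta\trans\}$ is nonsingular.
\end{itemize}
For categorical $Y$ and arbitrary $X$, (C1) says only that $\Pr(Y=y\mid X)>0$ almost surely for each $y$. Every $U$ then has the separable form in (C2). For continuous or mixed variables, (C1) holds if the spaces are compact and $r$ is continuous and positive. The separable form then includes linear regression with bounded sensitive responses or covariates, and generalized linear models with a bounded sensitive response.

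We measure error by $|\Gamma(\wh\beta-\beta)|^2$ for a fixed $q\times d$ matrix $\Gamma$ of rank $q$. The oracle influence function of $\Gamma\beta$ is
\begin{equation}\label{eq:u}
u(x,y)=-\Gamma\Omega^{-1}U(x,y;\beta_0).
\end{equation}

\subsection{Why Is Independent PRAM Not Enough?}

Let $Y$ be binary and $\beta=E(Y)$. PRAM inflates the asymptotic variance by $e^{\eps_Y}/(e^{\eps_Y}-1)^2$. If the agency publishes $\sum_iY_i$ plus Laplace noise, there is no inflation. A private protocol can thus reveal little about each record and still reveal nearly all the information about a parameter. The usual argument for local mechanisms, which bounds the information record by record and adds up, is therefore false for general protocols.

The example shows that each party can disclose its own totals almost for free. We will show that, to first order, this is the only advantage of holding an entire column.

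\section{Towards Efficiency Over All Protocols}
\label{sec:main}

\subsection{Let Each Party Add Up Its Own Share}
\label{sec:example}

Suppose that $X,Y\in\{-1,1\}$ and that the target is $E(XY)$. \emph{Randomized response} at level $\eps$ flips a binary value with probability $1/(1+e^\eps)$. Let $Z_X$ and $Z_Y$ be randomized responses of the two parties, so that $E(Z_X\mid X)=\rho_XX$ and $E(Z_Y\mid Y)=\rho_YY$, where $\rho_X=\tanh(\eps_X/2)$ and $\rho_Y=\tanh(\eps_Y/2)$.

Inverting both transition matrices gives the unbiased term $Z_XZ_Y/(\rho_X\rho_Y)$. The analyst knows $X$, so she can use $XZ_Y/\rho_Y$ instead. A third choice is
\begin{equation}\label{eq:third}
A=\frac{\rho_YXZ_Y+\rho_XZ_XY-\rho_X\rho_YZ_XZ_Y}{\theta},\qquad
\theta=1-(1-\rho_X^2)(1-\rho_Y^2).
\end{equation}
Its numerator equals $XY-(X-\rho_XZ_X)(Y-\rho_YZ_Y)$, from which
\begin{equation}\label{eq:thirdvar}
E(A\mid X,Y)=XY,\qquad \var(A\mid X,Y)=1/\theta-1.
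\end{equation}
Neither party can evaluate $A$ on an individual record. However, no term of (\ref{eq:third}) involves both $X$ and $Y$. The analyst can therefore obtain $\sum_iA_i$, up to negligible noise, once the agency sends a noisy version of $\sum_iZ_{X,i}Y_i$.

\subsection{A Model-Agnostic Estimator}
\label{sec:estimator}

Let $\cK$ be the class of private protocols for $n=1$. We call them \emph{record-wise} protocols and write $Z$ for the transcript and $K(dz\mid x,y)$ for its law. When $\eps_X=0$, these are the PRAM kernels of level $\eps_Y$, with an arbitrary output space. When $\eps_X>0$, they may involve an exchange of messages about the one record.

Call $A$ \emph{additive} if
\[
A(x,y,z)=f(x,z)+g(y,z),
\]
with $f$ square integrable and $g$ bounded. A \emph{correction} of a function $w(x,y)$ is a pair $(K,A)$ with $K\in\cK$, $A$ additive and $E(A\mid X,Y)=w(X,Y)$ almost surely. Its \emph{cost} is $E|A|^2$. Define
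\begin{equation}\label{eq:vstar}
v^*(P,w)=\inf\bigl\{E|A|^2:\ (K,A)\text{ is a correction of }w\bigr\}.
\end{equation}
The inverse-matrix function of \citet{tian2024} is a correction with $g=0$.

To build an estimator, fix a working distribution $P$, and let $\beta_0$, $\Omega$ and $u$ be computed under it. Take a correction $(K,A)$ of $u$ in which the agency uses a level $\eps'<\eps_Y$. Put $B=-\Omega\Gamma\trans(\Gamma\Gamma\trans)^{-1}$ and $H_k(x;\beta)=F_k(x;\beta)+B\Gamma\Omega^{-1}F_k(x;\beta_0)$, so that
\[
U(x,y;\beta)=Bu(x,y)+\sum_kH_k(x;\beta)G_k(y).
\]
Fix a small $\alpha>0$, and draw public independent Bernoulli$(\alpha)$ variables $\xi_i$.
\begin{enumerate}
\item If $\xi_i=0$, the parties run $K$ on record $i$ and obtain $Z_i$.
\item If $\xi_i=1$, the agency sends $W_{ik}=G_k(Y_i)+{}$Laplace noise for each $k$, calibrated to total level $\eps_Y$.
\item The agency sends $\sum_{i:\xi_i=0}g(Y_i,Z_i)+\zeta$, where the Laplace vector $\zeta$ is calibrated to level $\eps_Y-\eps'$.
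\end{enumerate}
This protocol is private by composition. Define
\[
\Phi_i(\beta)=\frac{1-\xi_i}{1-\alpha}\,BA(X_i,Y_i,Z_i)+\frac{\xi_i}{\alpha}\sum_kH_k(X_i;\beta)W_{ik}.
\]
The analyst can compute $\sum_i\Phi_i(\beta)+B\zeta/(1-\alpha)$, and $\wh\beta$ minimizes the norm of this vector. Since
\begin{equation}\label{eq:unbiased}
E\{\Phi_i(\beta)\mid X_i,Y_i\}=U(X_i,Y_i;\beta)\quad\text{for all }\beta,
\end{equation}
the estimating equation is unbiased under every distribution $P'\ll P$. Among these distributions, a poor working choice affects only the variance.

\subsection{Theoretical Results}

\paragraph{Information Inequality}
For $K\in\cK$, let $\Pi_K$ be the orthogonal projection onto the closure of the additive functions in $L^2$ of the law of $(X,Y,Z)$. If a submodel has score $s$ for one record, the analyst's data have score $E\{\sum_is(X_i,Y_i)\mid\X,\tau\}$. The next result bounds their Fisher information. It needs neither (C1) nor (C2).

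\begin{theorem}\label{th:info}
For every $n$, every $P$ and every private protocol, there is a $K\in\cK$ such that, for all $s\in L^2(P)$ with mean zero,
\begin{equation}\label{eq:info}
E\Bigl[E\Bigl\{\sumi s(X_i,Y_i)\Bigm|\X,\tau\Bigr\}^2\Bigr]\le n\,E\{(\Pi_Ks)^2\}.
\end{equation}
For a one-way release, $K$ can be chosen to depend only on the release and on $P_Y$.
\end{theorem}

For a one-way release, then, the same PRAM kernel bounds the information of every analyst, whichever covariates she links.

\paragraph{Semiparametric Efficiency}
For a bounded mean-zero vector function $s$, let $dP_{n,h}=(1+h\trans s/\sqrt n)\,dP$. An estimator is \emph{regular} if $\sqrt n\{\wh\beta-\beta(P_{n,h})\}$ has the same limit law under all these sequences.

\begin{theorem}\label{th:eff}
Assume (C1) and (C2), and let $v^*=v^*(P,u)$, with $u$ given by (\ref{eq:u}). Then $v^*<\infty$, and the following hold for every $\eta>0$.
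\begin{enumerate}
\item[(a)] There are a bounded mean-zero $\mathbb R^q$-valued function $s$ and constants $c,L$ such that every sequence of private protocols and estimators satisfies
\[
\liminf_{n\to\infty}\ \sup_{h\in[-c,c]^q}E_{P_{n,h}}\min\bigl[L,\ n|\Gamma\{\wh\beta-\beta(P_{n,h})\}|^2\bigr]\ge v^*-\eta.
\]
Moreover, if an estimator is regular with limit $\cal L$, then $\int|\Gamma t|^2\,d{\cal L}(t)\ge v^*$.
\item[(b)] For suitable $(K,A)$ and $\alpha$, the estimator of Section~\ref{sec:estimator} is regular and asymptotically $\mathrm{Norm}(0,\Sigma)$ at $P$, with $\tr(\Gamma\Sigma\Gamma\trans)\le v^*+\eta$. The same estimator is root-$n$ consistent and asymptotically normal under every $P'\ll P$ that satisfies (C2).
\end{enumerate}
\end{theorem}

\begin{remark}[The Price of Privacy]
Every correction of $u$ satisfies $E|A|^2=E|u|^2+E|A-u|^2$. The first term is the oracle risk. The unavoidable loss is therefore the infimum of $E|A-u|^2$ over corrections.
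\end{remark}

\begin{remark}[Choice of the Working Distribution]\label{re:pilot}
In general, the procedure in (b) is tuned to $P$. Suppose that both variables are categorical and $\eps_X>0$. Then a pilot sample gives one procedure whose limiting truncated risk is at most $v^*+\eta$ at every $P$ in any given open set of full-support distributions satisfying (C2).
\end{remark}

\paragraph{A Binary Sensitive Variable}
In the leading example of \citet{tian2024}, no tuning is needed. Let $Y\in\{0,1\}$, $\eps_X=0$ and $D(x;\beta)=U(x,1;\beta)-U(x,0;\beta)$. For large $n$, the agency releases randomized responses $Z_i$ at level $\eps_Y-n^{-1/4}$. Let $\pi_n$ be the flip probability and $\wh Y_i=(Z_i-\pi_n)/(1-2\pi_n)$. The agency also releases the two numbers
\[
T_y=\sum_{i:Y_i=y}(\wh Y_i-y)+\zeta_y,\qquad y=0,1,
\]
where the $\zeta_y$ are independent Laplace variables of scale $n^{1/4}/(1-2\pi_n)$. The analyst solves
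\begin{equation}\label{eq:binary}
\sumi\{U(X_i,0;\beta)+\wh Y_iD(X_i;\beta)\}=\wh m_0T_0+\wh m_1T_1.
\end{equation}
With zero on the right, (\ref{eq:binary}) defines the Tian--Zhao estimator $\wt\beta$. The vectors $\wh m_1$ and $\wh m_0$ are the weighted averages of $D(X_i;\wt\beta)$ with weights $\wh Y_i$ and $1-\wh Y_i$, respectively.

\begin{proposition}\label{pr:binary}
Let $Y$ be binary and $\eps_X=0$, and assume (C1) and (C2). For every $\Gamma$, $v^*=\tr(\Gamma\Sigma^*\Gamma\trans)$, where
\[
\Sigma^*=\Omega^{-1}\Bigl[E(UU\trans)+\frac{e^{\eps_Y}}{(e^{\eps_Y}-1)^2}\,E\{\cov(D\mid Y)\}\Bigr](\Omega^{-1})\trans
\]
and $U,D$ are evaluated at $\beta_0$. The release above is private and depends on neither $P$ nor $U$. The estimator (\ref{eq:binary}) is regular and asymptotically $\mathrm{Norm}(0,\Sigma^*)$.
\end{proposition}

The covariance of $\wt\beta$ has $E(DD\trans)$ in place of $E\{\cov(D\mid Y)\}$. Thus two extra numbers remove part of the loss that \citet{tian2024} identified, and no private one-way release can remove the rest.

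\paragraph{Worst-Case Data}
The same reduction holds without a sampling model.

\begin{theorem}\label{th:sum}
Let both alphabets be finite, and let $u$ be any real function on their product. Then
\[
\lim_{n\to\infty}\frac1n\inf\max_{\x,\y}E\Bigl\{T-\sumi u(x_i,y_i)\Bigr\}^2
=\inf_{(K,A)}\max_{x,y}\var(A\mid x,y).
\]
The left infimum is over all private protocols and estimators $T$. The right one is over $K\in\cK$ and additive $A$ with $E(A\mid x,y)=u(x,y)$ for all $x,y$.
\end{theorem}

\begin{proposition}\label{pr:table}
Let $X,Y\in\{-1,1\}$, and let $K$ be the pair of independent randomized responses at levels $\eps_X$ and $\eps_Y$.
\begin{enumerate}
\item[(a)] For cell probabilities $p(x,y)>0$ and a real function $u$, put
\[
H=\sum_{x,y}\frac1{p(x,y)},\qquad H_z=\sum_{x,y}\frac1{p(x,y)K(z\mid x,y)},\qquad
\Lambda=\sum_z\frac1{H_z},
\]
and $\Delta=\sum_{x,y}xy\,u(x,y)$. Then $v^*(P,u)=E(u^2)+\Delta^2\Lambda/(1-H\Lambda)$. For the log odds ratio, $1/v^*=1/H-\Lambda$.
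\item[(b)] The optimal worst-case mean squared error for $\sum_ix_iy_i$ is
\[
\frac{\{1+o(1)\}\,n}{\cosh^2(\eps_X/2)\cosh^2(\eps_Y/2)-1}.
\]
For the Hamming distance it is one quarter of this.
\end{enumerate}
\end{proposition}

\begin{remark}[Approximate Privacy]\label{re:delta}
The lower bound in Proposition~\ref{pr:table}(b) also holds for protocols with countable transcript spaces if any $\delta_n\to0$ is added to the right sides of (\ref{eq:dp}).
\end{remark}

\section{Numerical Illustration}
\label{sec:num}

Table~\ref{tab:1} compares the three estimators of Section~\ref{sec:example} when $\eps_X=\eps_Y=\eps$, with $\rho=\tanh(\eps/2)$. The entries are evaluations of the exact formulas. By Proposition~\ref{pr:table}, no private protocol improves on the last column.

\begin{table}[h]
\centering
\begin{tabular}{cccc}
\hline
 & Invert both matrices & Invert the agency's matrix & Optimal\\
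$\eps$ & $\rho^{-4}-1$ & $\rho^{-2}-1$ & $1/\theta-1$\\ \hline
0.5 & 276.9 & 15.67 & 7.593\\
1 & 20.93 & 3.683 & 1.621\\
2 & 1.972 & 0.724 & 0.214\\ \hline
\end{tabular}
\caption{Limiting mean squared error, divided by $n$, for the inner product of two sign vectors.}
\label{tab:1}
\end{table}

The middle column is the optimum for one-way releases. It exceeds the last by the factor $1+\cosh^2(\eps/2)$. The analyst therefore more than halves her error by sending the agency a perturbed copy of data that she already has.

\section{Concluding Remarks}
\label{sec:end}

Under (C1) and (C2), the first-order quadratic risk of two-party private estimation is determined by a problem on one record. Dependence among records helps only through totals that a party can compute by itself. The correction of estimating equations studied by \citet{tian2024} can be brought arbitrarily close to the optimum over all protocols, once the record-wise mechanism is chosen well and the correction includes such a total.

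Several questions remain. We evaluate (\ref{eq:vstar}) only in the binary cases and give no general algorithm for it. Our lower bounds concern quadratic loss, and we do not prove a convolution theorem. The proof of Theorem~\ref{th:info} uses one ordering of the records for each party and does not extend directly to three parties. Finally, the bounds do not apply to protocols whose privacy rests on cryptographic assumptions.

\appendix
\section{Proofs}

\subsection{Three Operations on Record-Wise Protocols}

Let $\cU$ be the space of finite sums $\sum_kF_k(x)G_k(y)$, with $\mathbb R^q$-valued $F_k\in L^2(P_X)$ and bounded real $G_k$, modulo $P$-null sets. Put $N(w)=v^*(P,w)^{1/2}$.

\begin{lemma}\label{le:ops}
\begin{enumerate}
\item[(a)] $N$ is a finite seminorm on $\cU$, and $N(FG)\le(1+8/\eps_Y^2)^{1/2}\|F\|_2\|G\|_\infty$.
\item[(b)] Suppose that the parties privately and separately randomize their inputs to $X'$ and $Y'$, and then run $K\in\cK$. The resulting protocol is in $\cK$. If $A$ is additive and $f(X',Z)$ is square integrable, then $E\{A(X',Y',Z)\mid X,Y,Z\}$ is additive.
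\item[(c)] Suppose that the transcript $Z$ of $K$ can be generated from the transcript $Z^+$ of $K^+$ without using the inputs. If $A$ is additive for $K$, then $E(A\mid X,Y,Z^+)$ is additive for $K^+$, with the same mean given $(X,Y)$ and no larger cost. Also, $\|\Pi_Ks\|_2\le\|\Pi_{K^+}s\|_2$ for all $s\in L^2(P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a product $FG$, the agency sends $Z=G(Y)$ plus Laplace noise of scale $2\|G\|_\infty/\eps_Y$, and $A=F(X)Z$. This gives the stated bound. Homogeneity is clear. Given corrections of $w_1,w_2$ with costs $c_1,c_2$, toss a public coin. With probability $\lambda$, run the first and use $A_1/\lambda$; otherwise run the second and use $A_2/(1-\lambda)$. This corrects $w_1+w_2$ at cost $c_1/\lambda+c_2/(1-\lambda)$, whose infimum over $\lambda$ is $(\sqrt{c_1}+\sqrt{c_2})^2$.

(b) Averaging (\ref{eq:dp}) over the randomized inputs shows privacy. By (\ref{eq:rect}), the conditional law of $(X',Y')$ given $(x,y,z)$ is a product. Its first factor depends only on $(x,z)$ and its second only on $(y,z)$. This gives additivity.

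(c) Integrate $f(x,z)$ and $g(y,z)$ against the law of $Z$ given $Z^+$, and apply Jensen's inequality. The last claim follows because $\|\Pi_Ks\|_2$ is the supremum of $E(As)$ over additive $A$ of cost at most one.
\end{proof}

\subsection{Proof of Theorem~\ref{th:info}}

Write $s_i=s(X_i,Y_i)$ and $S=\sum_is_i$, and define
\[
Z_i=(\tau,Y_{<i},X_{>i}),\qquad \cF_i=\sigma(\tau,\X,Y_{<i}),\qquad \cG_i=\sigma(\tau,\Y,X_{>i}).
\]

\emph{Step 1: two conditional independences.}
By (\ref{eq:rect}), the law of $\Y$ given $(\tau,\X)$ is proportional to $b(\tau,\y)\prod_jP(dy_j\mid X_j)$. Hence the law of $Y_i$ given $\cF_i$ is proportional to
\[
P(dy\mid X_i)\int b(\tau,Y_{<i},y,y_{>i})\prod_{j>i}P(dy_j\mid X_j),
\]
which depends only on $(X_i,Z_i)$. In the same way, the law of $X_i$ given $\cG_i$ is proportional to
\[
P(dx\mid Y_i)\int a(\tau,x_{<i},x,X_{>i})\prod_{j<i}P(dx_j\mid Y_j),
\]
which depends only on $(Y_i,Z_i)$. So every integrable function $\nu$ of $(X_i,Y_i,Z_i)$ satisfies
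\begin{equation}\label{eq:markov}
E(\nu\mid\cF_i)=E(\nu\mid X_i,Z_i),\qquad E(\nu\mid\cG_i)=E(\nu\mid Y_i,Z_i).
\end{equation}

\emph{Step 2: a martingale in both directions.}
Project $s_i$ onto the closed span of the square integrable functions of $(X_i,Z_i)$ and of $(Y_i,Z_i)$, and let $\nu_i$ be the residual. It is a function of $(X_i,Y_i,Z_i)$, and $E(s_i\nu_i)=E(\nu_i^2)$. By (\ref{eq:markov}),
\[
E(\nu_i\mid\cF_i)=E(\nu_i\mid\cG_i)=0.
\]
For $j<i$, both $s_j$ and $\nu_j$ are $\cF_i$-measurable. For $j>i$, both are $\cG_i$-measurable. Thus $\nu_i$ is orthogonal to $s_j$ and to $\nu_j$ for all $j\ne i$. With $R=\sum_i\nu_i$, we obtain
\[
E(SR)=E(R^2)=\sum_iE(\nu_i^2).
\]
Since $(\X,\tau)$ is $\cF_i$-measurable for every $i$, we also have $E(R\mid\X,\tau)=0$. Therefore
\begin{equation}\label{eq:core}
E\{E(S\mid\X,\tau)^2\}=E\{E(S-R\mid\X,\tau)^2\}\le E(S-R)^2=nE(s^2)-\sumi E(\nu_i^2).
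\end{equation}

\emph{Step 3: the record-wise protocol.}
On input $(x,y)$, the parties publicly draw a uniform index $J$, independent $Y_j\sim P_Y$ for $j<J$, and independent $X_j\sim P_X$ for $j>J$. The analyst privately draws $X_j\sim P(\cdot\mid Y_j)$ for $j<J$. The agency privately draws $Y_j\sim P(\cdot\mid X_j)$ for $j>J$. They put $(x,y)$ in position $J$ and run the given protocol. Call the result $K$; its transcript is $(J,Z_J)$.

The law of $J$ and of the other records does not depend on $(x,y)$, so (\ref{eq:dp}) gives $K\in\cK$. If the input has law $P$, the $n$ records are independent with law $P$, and independent of $J$. The projection $\Pi_K$ acts separately on each event $\{J=i\}$. Hence $E(s-\Pi_Ks)^2=n^{-1}\sum_iE(\nu_i^2)$, and (\ref{eq:core}) is (\ref{eq:info}).

For a one-way release, let $K^+$ have transcript $(J,\tau,(Y_j)_{j\ne J})$, with the $Y_j$ drawn from $P_Y$. It lies in $\cK$ and depends only on the release and $P_Y$. Because $\tau$ and $\X$ are independent given $\Y$, the transcript of $K$ can be generated from that of $K^+$. Lemma~\ref{le:ops}(c) completes the proof. \qed

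\subsection{Duality}

For a vector function $s$, put
\begin{equation}\label{eq:I}
I_P(s)=\sup_{K\in\cK}E|\Pi_Ks|^2=E_P|s|^2-\inf_{K,A}E_P|s-A|^2,
\end{equation}
where $A$ ranges over bounded additive functions. The second expression shows that
\begin{equation}\label{eq:cont}
I_{P'}(s')\to I_P(s)\quad\text{as }\|dP'/dP-1\|_\infty+\|s'-s\|_\infty\to0.
\end{equation}

\begin{lemma}\label{le:dual}
Assume (C1). Let $u=\sum_kF_kG_k\in\cU$ have mean zero, and let $\eta>0$.
\begin{enumerate}
\item[(a)] There is a bounded mean-zero $s$ with $I_P(s)\le1+\eta$ and $E(u\trans s)\ge N(u)-\eta$.
\item[(b)] There is a correction of $u$ of cost at most $N(u)^2+\eta$, in which the agency uses a level $\eps'<\eps_Y$ and $E(|A|^2\mid x,y)\le C\{1+\sum_k|F_k(x)|^2\}$ almost surely, for a constant $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: comparison with the product measure.}
Let $\varrho$ be the maximal correlation of $X$ and $Y$. The conditional expectation operator has the bounded kernel $r$, so it is compact. If $\varrho=1$, the supremum is thus attained, and there are nonconstant $f,g$ with $f(X)=g(Y)$ almost surely. As $r>0$, the same equality holds under $P_\otimes$, which is impossible. So $\varrho<1$, and
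\[
E_P|f(X)+g(Y)|^2\ge(1-\varrho)\,E_{P_\otimes}|f(X)+g(Y)|^2.
\]
For $K\in\cK$, the measure $K(dz\mid x,y)$ is within a factor $e^{\eps_X+\eps_Y}$ of $\mu(dz)$. Applying the last display for each $z$ gives
\begin{equation}\label{eq:compare}
E_{P_\otimes}|A|^2\le C_0E_P|A|^2,\qquad C_0=\frac{e^{2(\eps_X+\eps_Y)}}{1-\varrho},
\end{equation}
for every $K\in\cK$ and every additive $A$.

\emph{Step 2: discretization.}
Given finite partitions of the two spaces into cells of positive probability, let $\bar w$ denote the cell average of $w$ under $P_\otimes$. For $\delta>0$, choose the partitions so that $\|r-\bar r\|_\infty$, $\|F_k-\bar F_k\|_2$ and $\|G_k-\bar G_k\|_\infty$ are all at most $\delta$. Since
\[
u-\bar u=\sum_k\{(F_k-\bar F_k)G_k+\bar F_k(G_k-\bar G_k)\},
\]
Lemma~\ref{le:ops}(a) gives $N(u-\bar u)\le C_1\delta$, with $C_1$ independent of $\delta$.

Now take any $K\in\cK$ and any additive $A$, and put $w=E(A\mid X,Y)$. Let each party first resample its input from its marginal law within the same cell. The resampled pair has density $\bar r$ with respect to $P_\otimes$. Lemma~\ref{le:ops}(b) produces a correction of $\bar w$. By Jensen's inequality and (\ref{eq:compare}), its cost is at most $E_P|A|^2+\delta E_{P_\otimes}|A|^2$, so
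\begin{equation}\label{eq:smooth}
N(\bar w)^2\le(1+C_0\delta)E_P|A|^2.
\end{equation}

\emph{Step 3: proof of (a).}
Apply the Hahn--Banach theorem on the finite-dimensional space of step functions for the chosen partitions. It gives a step function $t$ such that
\[
\int\bar u\trans t\,dP_\otimes=N(\bar u),\qquad
\Bigl|\int w\trans t\,dP_\otimes\Bigr|\le N(w)\quad\text{for all $w$ in that space}.
\]
For $\gamma>0$, the function $s=t\,1\{r>\gamma\}/r$ is bounded. Let $e_\gamma$ be the $L^2(P_\otimes)$ norm of $t\,1\{r\le\gamma\}$. It tends to zero with $\gamma$.

Take $K\in\cK$ and an additive $A$ of cost at most one, with $w=E(A\mid X,Y)$. By (\ref{eq:compare}) and (\ref{eq:smooth}),
\[
E(A\trans s)=\int\bar w\trans t\,dP_\otimes-\int_{r\le\gamma}w\trans t\,dP_\otimes
\le(1+C_0\delta)^{1/2}+C_0^{1/2}e_\gamma.
\]
The right side therefore bounds $I_P(s)^{1/2}$. Similarly,
\[
E(u\trans s)\ge N(\bar u)-e_\gamma\|u\|_{L^2(P_\otimes)}\ge N(u)-C_1\delta-e_\gamma\|u\|_{L^2(P_\otimes)}.
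\]
Choose $\delta$ small and then $\gamma$ small. Finally, center $s$. This leaves $E(u\trans s)$ unchanged, and it does not increase $I_P(s)$, because constants are additive.

\emph{Step 4: proof of (b).}
Apply the resampling of Step 2 to a nearly optimal correction of $u$. The result corrects $\bar u$ and depends on $(x,y)$ only through finitely many cells, so its conditional second moment is bounded. Mix it, as in Lemma~\ref{le:ops}(a), with the Laplace corrections of the terms of $u-\bar u$. For small $\delta$, this gives a nearly optimal correction $(K,A)$ of $u$ with the required conditional moment bound.

It remains to lower the agency's level. Let the agency replace its input, privately and with probability $\gamma$, by a fresh draw from $P_Y$. Call the new input $Y'$. Fix an event and a value $x$, and let $k_1,k_2,k_0$ be the probabilities of the event under $K$ at $y_1$, at $y_2$, and averaged over $P_Y$. Both $k_2$ and $k_0$ are at least $e^{-\eps_Y}k_1$. Hence
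\[
\frac{(1-\gamma)k_1+\gamma k_0}{(1-\gamma)k_2+\gamma k_0}
=1+\frac{(1-\gamma)(k_1-k_2)}{(1-\gamma)k_2+\gamma k_0}
\le1+(1-\gamma)(e^{\eps_Y}-1)<e^{\eps_Y}.
\]
By Lemma~\ref{le:ops}(b), the function
\begin{equation}\label{eq:slack}
A'=\frac{E\{A(X,Y',Z)\mid X,Y,Z\}-\gamma\int u(X,y)\,dP_Y(y)}{1-\gamma}
\end{equation}
is additive. It corrects $u$ and obeys a conditional moment bound of the same form. By Jensen's inequality and (\ref{eq:compare}), its cost is at most $E|A|^2+o(1)$ as $\gamma\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:eff} and Remark~\ref{re:pilot}}

By (C2), $u\in\cU$, so $v^*<\infty$.

\emph{Part (a).}
We may assume $v^*>0$. Take $s$ from Lemma~\ref{le:dual}(a), with tolerance $\eta'<\sqrt{v^*}$, and put $M=E(us\trans)$. By the implicit function theorem,
\[
\sqrt n\,\Gamma\{\beta(P_{n,h})-\beta_0\}=Mh+o(1)
\]
uniformly on $[-c,c]^q$. The density of $(\X,\tau)$ under $P_{n,h}$, relative to its law under $P$, is $E\{\prod_i(1+h\trans s_i/\sqrt n)\mid\X,\tau\}$. For large $n$ this is a positive polynomial in $h$ on the cube. Its score is
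\[
n^{-1/2}E_{P_{n,h}}\Bigl\{\sumi s_{n,h}(X_i,Y_i)\Bigm|\X,\tau\Bigr\},\qquad s_{n,h}=\frac{s}{1+h\trans s/\sqrt n}.
\]
Apply Theorem~\ref{th:info} at $P_{n,h}$ to each coordinate, with the same $K$. By (\ref{eq:cont}), the Fisher information matrix $J_n(h)$ satisfies
\[
\tr J_n(h)\le I_{P_{n,h}}(s_{n,h})\le1+\eta'+o(1),
\]
uniformly in $h$ and in the protocol.

Let $T$ be the projection of $\sqrt n\,\Gamma(\wh\beta-\beta_0)$ onto a ball containing $M[-c,c]^q$, and let $L$ be the squared diameter of the ball. Give $h$ the prior density $\lambda(h)=\prod_jc^{-1}\cos^2\{\pi h_j/(2c)\}$. Integration by parts in each $h_j$, followed by the Cauchy--Schwarz inequality, gives the van Trees inequality \citep{gill1995}
\[
\int E_{P_{n,h}}|T-Mh|^2\lambda(h)\,dh
\ge\frac{(\tr M)^2}{\int\tr J_n(h)\lambda(h)\,dh+q\pi^2/c^2}
\ge\frac{(\sqrt{v^*}-\eta')^2}{1+\eta'+q\pi^2/c^2+o(1)}.
\]
The truncated loss in the theorem is at least $|T-Mh|^2-o(1)$. Taking $\eta'$ small and $c$ large proves the minimax bound. For a regular estimator, dominated convergence shows that the prior average of the truncated risk tends to $\int\min(L,|\Gamma t|^2)\,d{\cal L}(t)$. This proves the second claim.

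\emph{Part (b).}
Use the correction from Lemma~\ref{le:dual}(b). Let $P'\ll P$ satisfy (C2), with root $\beta'$ and derivative matrix $\Omega'$. Under $P'$, the $\Phi_i$ are independent and identically distributed, satisfy (\ref{eq:unbiased}), and have finite second moments. They and their derivatives have integrable envelopes. Also, $\zeta=O_p(1)$. The uniform law of large numbers and a Taylor expansion \citep[Chapter 5]{vaart1998} give
\[
\sqrt n(\wh\beta-\beta')=-(\Omega')^{-1}n^{-1/2}\sumi\Phi_i(\beta')+o_p(1).
\]
This proves asymptotic normality. By (\ref{eq:unbiased}), $E\{\Phi_i(\beta_0)s\trans\}=E(Us\trans)$ for every score $s$, so Le Cam's third lemma gives regularity at $P$.

Finally, $-\Gamma\Omega^{-1}B$ is the identity and $\Gamma\Omega^{-1}H_k(x;\beta_0)=0$. Hence $-\Gamma\Omega^{-1}\Phi_i(\beta_0)=(1-\xi_i)A_i/(1-\alpha)$, and $\tr(\Gamma\Sigma\Gamma\trans)=E|A|^2/(1-\alpha)$. Take $\alpha$ and the tolerance in Lemma~\ref{le:dual}(b) small. \qed

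\begin{proof}[Proof of Remark~\ref{re:pilot}]
On finite alphabets, $v^*(P',w)\le\max(P'/P)\,v^*(P,w)$, and $N$ is a seminorm on a finite-dimensional space. Since $u$ varies continuously with $P$, so does the bound $v^*$. The asymptotic risk of each fixed procedure from part (b) is also continuous in $P$. The open set therefore has a countable, locally finite cover by open sets $O_j$, each with a procedure whose risk is at most $v^*+\eta$ on the relative closure of $O_j$.

On the first $\lfloor\sqrt n\rfloor$ records, let both parties apply invertible private PRAM matrices. Inversion gives a public, consistent estimate of $P$. Choose the first $O_j$ that contains it, or $O_1$ if none does, and run that procedure on the remaining records. With probability tending to one, $j$ is one of the finitely many indices for which $P$ lies in the closure of $O_j$. The claim follows by conditioning on the pilot.
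\end{proof}

\subsection{Proof of Theorem~\ref{th:sum}}

Let $m^*$ denote the right side of the identity.

\emph{Upper bound.}
Take a nearly optimal pair $(K,A)$ and apply (\ref{eq:slack}) with $P$ uniform. As $\gamma\to0$, each conditional variance increases by at most $o(1)$. Fix a small $\gamma$, run the new protocol on every record, and let the agency spend its remaining budget on the noisy total of its part of $A'$. The estimator $\sum_iA'_i+\zeta$ is unbiased, with variance at most $n\max_{x,y}\var(A'\mid x,y)+O(1)$.

\emph{Lower bound.}
We use the information-inequality method of \citet{hodges1951}. Fix a full-support $P$, and put $u_0=u-E_Pu$ and $v=v^*(P,u_0)$. Rescaling the function in Lemma~\ref{le:dual}(a) gives, for any $\eta>0$, a mean-zero $t$ with
\[
2E(u_0t)-I_P(t)\ge v-\eta.
\]
Let $s=t-u_0$ and $dP_h=(1+hs)\,dP$ for $0\le h\le n^{-1/4}$. Put $s_h=s/(1+hs)$, $u_h=u-E_hu$ and $t_h=u_h+s_h$. Write $S(w)=\sum_iw(X_i,Y_i)$ and $e=T-S(u)$.

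We may assume, along a subsequence, that the worst-case mean squared error is at most $Cn$. The bias $\psi(h)=E_h(e)$ then satisfies $|\psi|\le(Cn)^{1/2}$ and $\psi'(h)=E_h\{eS(s_h)\}$. By the mean value theorem, there is an $h=h_n$ with $|\psi'(h)|\le2C^{1/2}n^{3/4}$.

The variable $T-nE_hu=e+S(u_h)$ is a possibly randomized function of $(\X,\tau)$. Theorem~\ref{th:info} therefore gives
\[
E_h\{e+S(u_h)\}^2\ge2E_h[\{e+S(u_h)\}S(t_h)]-nI_{P_h}(t_h).
\]
Expanding both sides and cancelling $2E_h\{eS(u_h)\}$ yields
\begin{equation}\label{eq:hl}
E_h(e^2)\ge n\{2E_h(u_ht_h)-I_{P_h}(t_h)-E_h(u_h^2)\}+2\psi'(h).
\end{equation}
By (\ref{eq:cont}), and since $\eta$ is arbitrary, the lower limit of the normalized worst-case error is at least
\[
v-E_P(u_0^2)=\inf_{(K,A)}\sum_{x,y}P(x,y)\var(A\mid x,y)=:m(P).
\]
The attainable vectors of conditional variances form a convex set, because corrections of $u$ can be mixed by a public coin. The minimax theorem gives $\sup_Pm(P)=m^*$. Since $m\{(1-\delta)P+\delta P'\}\ge(1-\delta)m(P)$, the supremum may be restricted to full-support $P$. \qed

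\subsection{Proofs of the Closed Forms}

We first recall the argument of \citet{kairouz2015}. A positive vector with two entries whose ratio lies in $[e^{-\eps},e^\eps]$ is a nonnegative combination of the two likelihood vectors of randomized response at level $\eps$. If both inputs are binary and $\eps_X>0$, (\ref{eq:rect}) therefore gives, for every $K'\in\cK$,
\[
K'(dz'\mid x,y)=\sum_zc(dz'\mid z)K(z\mid x,y),\qquad c\ge0,
\]
where $K$ is the pair of randomized responses. The matrix $K$ is invertible, which forces each $c(\cdot\mid z)$ to have mass one. If $\eps_X=0$ and $Y$ is binary, the same argument applies to the agency alone, for arbitrary $X$. By Lemma~\ref{le:ops}(c), it suffices in both cases to use randomized response in (\ref{eq:vstar}).

\begin{proof}[Proof of Proposition~\ref{pr:binary}]
Let $\wh y(z)$ be the debiased response at level $\eps_Y$. Given $Y$, it has mean $Y$ and variance $\kappa=e^{\eps_Y}/(e^{\eps_Y}-1)^2$. Put $D_u(x)=u(x,1)-u(x,0)$ and $\phi(x,z)=u(x,0)+\wh y(z)D_u(x)$.

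If $f+g$ corrects $u$, the mean of $(f-\phi)(x,Z)$ given $Y=y$ does not depend on $x$. Inverting the transition matrix shows that $f-\phi$ is a function of $z$ alone. Thus $A-\phi$ is a function of $(y,z)$ with mean zero given $y$. As $z$ takes two values, it equals $-(\wh y-y)m(y)$ for some function $m$. Hence
\[
A=u+(\wh y-y)\{D_u(x)-m(y)\},\qquad E|A|^2=E|u|^2+\kappa E|D_u(X)-m(Y)|^2.
\]
The minimum is at $m(Y)=E\{D_u(X)\mid Y\}$, and it equals $\tr(\Gamma\Sigma^*\Gamma\trans)$.

With the $Z_i$ fixed, changing one $y_i$ changes the two totals by $|\wh Y_i|+|\wh Y_i-1|=1/(1-2\pi_n)$ in $\ell_1$ norm. They therefore use level $n^{-1/4}$, and the release is private.

By the uniform law of large numbers, $\wt\beta$ is consistent and $\wh m_y$ converges in probability to $m_y=E(D\mid Y=y)$. Also, $T_y=O_p(\sqrt n)$ and $\zeta_y=o_p(\sqrt n)$. A Taylor expansion of (\ref{eq:binary}) gives
\[
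\sqrt n(\wh\beta-\beta_0)=-\frac{\Omega^{-1}}{\sqrt n}\sumi\bigl[U(X_i,Y_i;\beta_0)+(\wh Y_i-Y_i)\{D(X_i;\beta_0)-m_{Y_i}\}\bigr]+o_p(1).
\]
The $\wh Y_i$ are uniformly bounded for large $n$, and their conditional variance tends to $\kappa$. The Lindeberg theorem and Le Cam's third lemma complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:table}]
(a) Write $A=u+V$. A function on $\{-1,1\}^2$ is a sum of a function of $x$ and a function of $y$ exactly when its sum against $xy$ is zero. So $A$ is a correction exactly when
\[
E(V\mid x,y)=0\ \text{ for all }x,y,\qquad \sum_{x,y}xy\,V(x,y,z)=-\Delta\ \text{ for all }z.
\]
Minkowski's inequality with exponent $-1$ gives $H\Lambda<1$; it is strict because $K$ depends on $y$. The function
\[
V^*(x,y,z)=-\frac{\Delta}{1-H\Lambda}\cdot\frac{xy}{p(x,y)}\Bigl\{\frac1{H_zK(z\mid x,y)}-\Lambda\Bigr\}
\]
satisfies both constraints. For every $V$ that satisfies them, $E(VV^*)=\Delta^2\Lambda/(1-H\Lambda)$. Hence $V^*$ has the smallest second moment, and that moment is the stated one. The log odds ratio has influence function $u=xy/p(x,y)$, for which $E(u^2)=\Delta=H$.

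(b) Take $u=xy$ and $P$ uniform. Then $\Delta=4$, $H=16$ and $\Lambda=(1-\theta)/16$, so part (a) gives $m^*\ge1/\theta-1$. By (\ref{eq:thirdvar}), $m^*\le1/\theta-1$. Now apply Theorem~\ref{th:sum} and the identity $1-\tanh^2=\cosh^{-2}$. The Hamming distance is $(n-\sum_ix_iy_i)/2$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{re:delta}]
For countable transcript spaces, (\ref{eq:rect}) holds with counting measure. The proof of Theorem~\ref{th:info} is unchanged, and the protocol $K$ that it produces inherits the slack $\delta_n$. Its likelihood has the form $a(z,x)b(z,y)$. For fixed $\eta>0$, the event $a(Z,1)>e^{\eps_X+\eta}a(Z,-1)$ has probability at most $\delta_n/(1-e^{-\eta})$ under every input. The same holds with the signs reversed, and for $b$.

Under the uniform law, $X$ and $Y$ are independent given $Z$. By the preceding bounds, their conditional means are at most $\rho_X+o_p(1)$ and $\rho_Y+o_p(1)$ in absolute value, uniformly in $K$. Hence
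\[
E\{\Pi_K(XY)\}^2=1-E\{\var(X\mid Z)\var(Y\mid Z)\}\le\theta+o(1).
\]
The continuity in (\ref{eq:cont}) holds uniformly in $K$. So (\ref{eq:hl}), with $P$ uniform and $t=xy/\theta$, gives the lower bound $n\{1/\theta-1-o(1)\}$.
\end{proof}

\end{document}
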